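# How Often Must Distributed Anytime Algorithms Synchronize?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When several agents run anytime algorithms on parts of one problem, each sees only its own progress until the team synchronizes. We ask how many synchronizations are needed to stop exactly when a centralized monitor would. We consider $n$ independent agents with nondecreasing quality, free local monitoring and horizon $T$. The centralized rule is assumed monotone in quality and time, as an optimal rule is under diminishing returns. The worst-case answer is $\Theta(\min\{T,n\log T\})$ synchronizations in expectation. The upper bound does not depend on the number of quality levels, and the lower bound holds even for additive utility with diminishing returns. Suppose further that an optimal rule is monotone and that utility is a nondecreasing solution value in $[0,1]$ minus a nondecreasing cost of time. Then a price $C\le 1/2$ per synchronization reduces expected utility by $O(nC\log(1/C))$ at every horizon. For $C\le n^{-4}$ this is tight up to a factor $O(\log^2 n)$.

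**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]

**General Terms:** Algorithms, Theory

**Keywords:** anytime algorithms, meta-level control, optimal stopping, communication

## 1. INTRODUCTION

An anytime algorithm produces better answers the longer it runs, so its user must decide when further improvement is no longer worth the wait [7]. For one agent this decision is well understood. Dynamic programming over a performance profile gives an optimal monitor, and under diminishing returns it suffices to look one step ahead [8].

Carlin and Zilberstein [4] extended the problem to a team. Each agent follows its own computation, and any agent may stop the team or pay for a global monitoring action that reveals everyone's progress. They study the computational complexity of optimal policies and give methods for finding them. Their analysis does not say how much global monitoring a good policy needs. Synchronizing at all $T$ steps reproduces a centralized monitor. Doing better is difficult because the decision to synchronize must itself be made from local information.

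In this paper, we determine how much synchronization is needed when agents are independent, quality never decreases, local monitoring is free, and the centralized rule is monotone. Any such rule can be followed without error using at most $3+5n\ln(nT)$ synchronizations in expectation. The policy simulates one possible future and stays silent until some agent overtakes it. We prove a matching lower bound of $\Omega(\min\{T,n\log T\})$, which holds for the additive form of utility in the RockSample experiments of [4]. We then bound the utility lost to a synchronization price $C$ when solution values are bounded and separate from the cost of time. For each fixed $n$, the worst-case loss is $\Theta(C\log(1/C))$ as $C\to0$. Finally, two examples show that polynomially many synchronizations can be necessary without independence or without a monotone rule.

## 2. DECENTRALIZED MONITORING

We use the global monitoring model of [4] with $C_L=0$ and $C_G=C$, and we index time from $0$ to $T$. We add the assumption that quality never decreases, which holds for algorithms that retain their best solution. Vectors are compared coordinatewise, and $\log$ has base two.

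*Definition 1.* A *decentralized monitoring problem* (DMP) has $n\ge2$ agents and the following components.

- Agent $i$ has a finite set $Q_i\subset\mathbb R$ of quality levels. Its quality $q_i^t$ follows a known Markov chain, its *performance profile*, from a known initial level. The chains are independent and nondecreasing. We write $q^t\in Q=\prod_iQ_i$ for the joint quality.
- Each agent observes its own quality for free.
- At each step $t\ge1$, any agent may request a *synchronization*. If someone does, all agents learn $q^t$. Otherwise they all observe the silence.
- Any agent may then stop the team. Stopping is allowed at step $0$ and forced at step $T$.
- A team that stops at step $\sigma$ after $N$ synchronizations receives $U(q^\sigma,\sigma)-CN$.

Policies may use a shared random seed. Let $V(C)$ be the optimal expected payoff. Then $V(0)$ is the value of a centralized monitor, and we call a stopping time $\sigma$ *centrally optimal* if $E[U(q^\sigma,\sigma)]=V(0)$.

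*Definition 2.* A *monotone region* is an upward closed set $A\subseteq Q\times\{0,\dots,T\}$ containing $Q\times\{T\}$. Its entrance time is $\tau=\min\{t:(q^t,t)\in A\}$. A policy *implements* $A$ if it stops at $\tau$ with probability one. A DMP is *monotone* if the entrance time of some monotone region is centrally optimal.

The main source of monotone DMPs is *diminishing returns*. This means that the one-step value of computation,
$$M(q,t)=E[U(q^{t+1},t+1)\mid q^t=q]-U(q,t),$$
is nonincreasing in $q$ and $t$. Every stopping time satisfies
$$E[U(q^\sigma,\sigma)]=U(q^0,0)+E\sum_{t<\sigma}M(q^t,t).\tag{1}$$
Under diminishing returns the summands are nonincreasing along each path. Stopping as soon as $M\le0$ therefore maximizes the sum on each path, and the DMP is monotone. This is the classical monotone case of optimal stopping [5, 8]. It includes $U=\sum_iq_i-Kt$ whenever each agent's expected one-step improvement is nonincreasing in its quality.

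## 3. EXACT MONITORING

This section determines the number of synchronizations needed to implement a monotone region. We first prove the lower bound and then give a policy that matches it.

### 3.1 Complexity of Exact Monitoring

We describe hard instances by *progress processes* $Y_1,\dots,Y_n$. These are independent, nondecreasing and integer valued, start at zero, and have finitely many paths. They need not be Markov.

To obtain performance profiles, assign to each history $y=(y_0,\dots,y_t)$ of an agent the quality level
$$y_t+\frac{t+\theta(y)}{T+1},$$
where $\theta$ is an injection from histories into $[0,1)$. A level identifies its history, so these levels form a Markov chain, in which we make complete histories absorbing. The chain never decreases, and $\lfloor q_i^t\rfloor=Y_i(t)$. We may thus work with progress processes, letting a synchronization reveal all histories.

#### 3.1.1 Nested Games

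The construction repeats a small game at successively finer time scales.

*Definition 3.* A *base game* with $B$ slots consists of random sequences $h_i(1)<\dots<h_i(B)$ in $\{1,\dots,H\}$, independent across agents, and an antichain $\Gamma\subseteq\{1,\dots,H\}^n$. The vector $h(b)$ must belong to $\Gamma$ for some $b$ in every outcome. This slot is necessarily unique, and we call it the *finishing slot*.

To nest a game to depth $L$, take any horizon $T>B^L$. Give steps $1,\dots,B^L$ the addresses $(b_1,\dots,b_L)\in\{1,\dots,B\}^L$ in lexicographic order. For each prefix $u$ of length less than $L$, take an independent copy $h^u$ of the game. Slot $b$ of this copy occupies the steps whose addresses begin with $ub$. With $W=H+1$, define
$$Y_i(b_1,\dots,b_L)=\sum_{\ell=1}^LW^{L-\ell}\,h_i^{b_1\cdots b_{\ell-1}}(b_\ell),$$
and keep $Y_i$ constant after step $B^L$.

Let $\tau$ be the step whose address is obtained by choosing, at each depth, the finishing slot of the current copy. Call copy $u$ *active* if $u$ is a prefix of this address. Each depth has one active copy. Whether $u$ is active depends only on the copies at its proper prefixes.

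**LEMMA 1.** *The step $\tau$ is the first time that $Y$ enters a fixed upward closed set $S$. If all vectors in $\Gamma$ have the same coordinate sum, then $\tau$ is also the first time that $\sum_iY_i$ reaches a fixed threshold.*

PROOF. The terms defining $Y_i$ are its base-$W$ digits. At the first position where two addresses differ, the later address has the larger digit, and all preceding digits agree. Hence each $Y_i$ strictly increases through step $B^L$.

The vectors $\sum_\ell W^{L-\ell}\gamma_\ell$ with $\gamma_1,\dots,\gamma_L\in\Gamma$ form an antichain. Indeed, if two are comparable, then their leading digit vectors are comparable and hence equal, and we proceed by induction. Let $S$ be the upward closure of this antichain. The vector $Y(\tau)$ lies in the antichain, so no vector strictly below it lies in $S$.

Under the additional hypothesis, $\sum_iY_i(\tau)$ is a constant. This proves the second claim. □

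A *contest* is a sequence of $B$ slots, each owned by one agent, who may score one point in it. Different agents' scoring sequences are independent, and the total always reaches a target $m\ge1$.

**LEMMA 2.** *Every contest yields a base game whose finishing slot is the slot in which the $m$th point is scored, and whose antichain has constant coordinate sum.*

PROOF. Let $c_i(b)$ be the score of agent $i$ through slot $b$, and put
$$h_i(b)=nB\,c_i(b)+b-nb\cdot\mathbf 1[i\text{ scores in slot }b].$$
With $h_i(0)=0$, every increment is at least one. When the $m$th point is scored, exactly one indicator equals one, so $\sum_ih_i(b)=nBm$. Take $\Gamma$ to be the vectors with this sum. □

#### 3.1.2 Forcing Synchronizations

An *interruption* is a synchronization or a voluntary stop. The next lemma is a form of the rectangle property of communication protocols [11].

**LEMMA 3.** *Consider an interval of steps and a family of coins, at most one per agent. Suppose that each coin affects only its owner's path and does not affect it before the interval. Give agents without a coin a single dummy outcome. Fix the policy, its seed and all other randomness. Then each agent has a set of "loud" outcomes such that the interval contains an interruption exactly when some agent's outcome is loud.*

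PROOF. Everything before the interval is fixed. If the team has already stopped, no outcome is loud. Otherwise, call an outcome loud if the agent would interrupt within the interval on hearing only silence there. Until the first interruption, silence is what every agent hears. □

Our first family of games forces synchronizations even when errors are allowed.

*Definition 4.* Let $w\ge2$ and $G=2^{w-2}$. A *group game* is a base game that begins with $G$ consecutive blocks of slots. Each block has $w$ independent fair coins, which belong to distinct agents and do not affect earlier slots. The finishing slot lies in the first block whose coins are all heads, or after all $G$ blocks if there is none.

The following contest gives a group game with $w=2$, $G=1$ and $B=4$. Agents 1 and 2 score on heads in slots 1 and 2 respectively, and these two slots form the block. Agent 1 always scores in slots 3 and 4, and the target is two. We call this the *four-slot contest*.

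**LEMMA 4.** *In a group game nested to depth $L$, a policy with $\Pr(\sigma\ne\tau)=\delta$ has $E[N]\ge LG(1/5-2\delta)$.*

PROOF. Call a block *reached* if its copy is active and no earlier block of that copy is all heads. This event does not depend on the block's own coins. Apply Lemma 3 to those coins. If the all-heads pattern produces an interruption, then some agent's outcome is loud. That agent has the same outcome in at least $2^{w-1}-1\ge G$ other patterns. Thus, for each block,
$$\Pr(\text{reached, interrupted, not all heads})\ge G\Pr(\text{reached, interrupted, all heads}).$$

Sum over the blocks at one depth. The active copy has an all-heads block with probability
$$1-(1-2^{-w})^G\ge1-e^{-1/4}>1/5.$$
The first such block contains $\tau$, so it is interrupted whenever $\sigma=\tau$. The right sides therefore sum to at least $G(1/5-\delta)$.

The left sides count interrupted blocks that end before the finishing slot of the active copy. Over all depths, these blocks are disjoint and precede $\tau$. Each contains a synchronization, except that one may contain a premature stop, which has probability at most $\delta$. Hence $E[N]\ge LG(1/5-\delta)-\delta$, which implies the claim. □

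To obtain the factor $n$ we use a *burst contest*. It involves $\nu=4^{R+1}\le n$ agents, where $R\ge2$, and any other agents never score. There are $R$ stages of $\nu$ rounds each. In each round of stage $r$, each of the $\nu$ agents independently *bursts* with probability $1/(4\nu)$ and gains $s_r=2^{R-r}$ points. The target is $m=\nu s_1/2$.

In such a round each of these agents owns $s_r$ slots, and it scores in all of them if it bursts. After the last round, agent 1 scores in $m$ further slots. The number of slots is at most $2\nu^2s_1+m\le\nu^3$.

The *deficit* is $m$ minus the total score. A round of stage $r$ is *critical* if the deficit at its start lies strictly between $0$ and $3\nu s_r/4$.

**LEMMA 5.** *Each round is critical with probability at least $2/3$. In the nested burst contest, consider a policy that always stops at $\tau$. Given that a round is critical and its copy is active, the round contains an interruption with probability at least $1/17$.*

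PROOF. Stage $r$ contributes $\nu s_r/4$ points in expectation. The expected deficit at the start of any of its rounds therefore lies in $(\nu s_r/4,\nu s_r/2]$. The variance of the deficit is at most
$$\frac\nu4\sum_rs_r^2\le\frac{\nu s_1^2}{3}=\frac{\nu^2}{48}.$$
By Chebyshev's inequality, the deficit is within distance less than $\nu/4$ of its mean with probability at least $2/3$. The round is then critical.

For the second claim, apply Lemma 3 to the round's coins. Neither criticality nor activity depends on them. If some agent has only loud outcomes, an interruption is certain. Otherwise, let every agent whose burst is quiet burst, and give every other agent a quiet outcome. This pattern has positive probability and produces no interruption. The round then cannot contain $\tau$, so the target is not reached in it.

It follows that fewer than $3\nu/4$ agents have a quiet burst, and more than $\nu/4$ have a loud one. The probability of an interruption is at least
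$$1-\Big(1-\frac1{4\nu}\Big)^{\nu/4}\ge1-e^{-1/16}\ge\frac1{17}.\qquad\square$$

**THEOREM 1.** *There are absolute constants $a>0$ and $T_0$ such that, for all $n\ge2$ and $T\ge T_0$, some DMP with utility $\sum_iq_i-Kt$ and diminishing returns has the following property. Every policy whose stopping time is centrally optimal satisfies*
$$E[N]\ge a\min\{T,n\log T\}.$$

PROOF. We first construct progress processes for which this many synchronizations are needed to stop when $\sum_iY_i$ reaches a threshold $m'$, or at $T$ if it never does.

If $n<64$, nest the four-slot contest to depth $L=\lfloor\log_4(T-1)\rfloor$. Lemmas 1, 2 and 4 give a threshold rule that requires $E[N]\ge L/5=\Omega(n\log T)$.

Otherwise let $\nu=4^{R+1}$ be the largest power of four not exceeding $n$, so that $\nu R\ge128$. If $T>\nu^3$, nest the burst contest to depth $L=\lfloor\log(T-1)/(3\log\nu)\rfloor$. By Lemma 5, the active copy at each depth has at least $\frac23\cdot\frac1{17}\nu R\ge\nu R/26$ interrupted critical rounds in expectation. At most one of these contains the finishing slot. The others precede that slot, so they contain synchronizations and are disjoint across depths. Thus
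$$E[N]\ge L(\nu R/26-1)\ge L\nu R/52=\Omega(n\log T).$$

If $T\le\nu^3$, do not nest. Play one round per step for $\min\{T-1,\nu R\}$ steps, let $Y_i$ be the score, and take $m'=m$. The proof of Lemma 5 applies unchanged and gives
$$E[N]\ge\min\{T-1,\nu R\}/26-1.$$
Since $\nu R=\Omega(n\log T)$ in this case, the bound suffices for large $T_0$.

It remains to make the threshold rule optimal for an additive utility. Convert the processes into profiles as above, and let $d_i(x)$ be the expected one-step improvement of agent $i$ at level $x$. Choose a constant $D$ larger than $m'$ and all values $\lfloor x\rfloor+d_i(x)$. Add a large absorbing level $\Lambda$. From $x$, let the chain jump to $\Lambda$ with probability
$$\eta_i(x)=\frac{D-\lfloor x\rfloor-d_i(x)}{\Lambda-x-d_i(x)},$$
and otherwise move as before. The expected improvement is now $D-\lfloor x\rfloor>0$ at $x$ and zero at $\Lambda$, so returns are diminishing. Choose $\Lambda$ so large that every $\eta_i(x)\le1/(2nT)$. Each original joint path then keeps at least half of its probability.

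Set $K=nD-m'+1/2$. On the original paths,
$$M(q^t,t)=m'-\tfrac12-\sum_iY_i(t).$$
This is never zero, so on those paths the sum in (1) is maximized only by the threshold rule. Every centrally optimal policy must follow that rule there. Its expected number of synchronizations is at least half of the bound already proved. □

### 3.2 Solution Method: Simulate and Wait

Fix a monotone region $A$ with entrance time $\tau$. In this subsection the profiles may vary with time. The policy has two ingredients. Rounding to quantiles removes the dependence on the number of quality levels, and simulation selects the thresholds at which agents break their silence.

#### 3.2.1 Rounding Quality

Let $k=nT$. For $u\in(0,1]$, let $\phi_i^t(u)$ be the least level $x$ with $\Pr(q_i^t\le x)\ge u$. The *grid* of agent $i$ consists of $\max Q_i$ and all levels $\phi_i^t(j/k)$ with $1\le j\le k$ and $0\le t<T$. Since $q_i^0$ is deterministic, the grid has at most $k(T-1)+2\le nT^2$ levels.

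Write $\lceil q\rceil$ for the result of rounding each coordinate up to its grid, and let
$$\rho=\min\{t:(\lceil q^t\rceil,t)\in A\}.$$
Monotonicity gives $\rho\le\tau$.

**LEMMA 6.** $E[\tau-\rho]\le1$.

PROOF. Fix $t<T$. By independence, $q^t$ is distributed as $\phi^t(u)=(\phi_i^t(u_i))_i$ for $u$ uniform on $(0,1]^n$. Put $u_i^+=\min\{1,u_i+1/k\}$. Then $\lceil\phi^t(u)\rceil\le\phi^t(u^+)$.

The set $F=\{u:(\phi^t(u),t)\in A\}$ is upward closed, so
$$\Pr(\rho\le t<\tau)\le\Pr(u^+\in F,\ u\notin F)=\Pr(u^+\in F)-\Pr(u\in F).$$
The laws of $u_i^+$ and $u_i$ are at total variation distance $1/k$. The last expression is therefore at most $n/k=1/T$. Sum over $t$. □

#### 3.2.2 The Policy

At step $0$ and after each synchronization, all agents know the current pair $(q,t)$. They apply the first of these rules that fits.

1. If $(q,t)\in A$, stop.
2. If $(\lceil q\rceil,t)\in A$, continue for one step and synchronize.
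3. Use the shared seed to simulate a continuation $\tilde q$ from $(q,t)$, up to the first step $\tilde\rho$ with $(\lceil\tilde q^{\tilde\rho}\rceil,\tilde\rho)\in A$. Set
$$(z,s)=(\lceil\tilde q^{\tilde\rho-1}\rceil,\tilde\rho-1).$$
Agent $i$ continues silently until its quality exceeds $z_i$ or the time exceeds $s$, and then requests a synchronization.

In rule 3, $z$ is a grid point and $(z,s)\notin A$. Silence at step $t'$ implies $(\lceil q^{t'}\rceil,t')\le(z,s)$, and hence $t'<\rho$. The team therefore synchronizes at $\rho$ if $\rho>0$, synchronizes at every later step through $\tau$, and stops at $\tau$. This holds for every seed. If rule 3 is used $J$ times, then $N=J+\tau-\rho$.

**LEMMA 7.** $E[J]\le2+2\ln\big(T(nT^2)^n\big)$.

PROOF. Whether $\rho=0$ is determined by $q^0$, and in that case $J=0$. Otherwise define
$$Z=(\lceil q^{\rho-1}\rceil,\rho-1),$$
which takes at most $T(nT^2)^n$ values. We show that each use of rule 3, except possibly the last, reveals a constant amount of information about $Z$ on average.

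Let $0=t_0<t_1<\dots<t_J=\rho$ be the initial step and the synchronization times through $\rho$. Let $\mathcal F_j$ record the true path through $t_j$ and the simulations drawn before $t_j$, with $\mathcal F_j=\mathcal F_J$ for $j>J$. Let $\mu_j$ be the conditional law of $Z$ given $\mathcal F_j$.

The event $\{j<J\}$ belongs to $\mathcal F_j$. On this event, the Markov property shows that the pair $Z_j$ simulated at $t_j$ has law $\mu_j$. Given $\mathcal F_j$, it is independent of the true future.

For a pair $y=(z,s)$, let $e(y)$ be the first step $t$ with $(q^t,t)\not\le y$. Then $t_{j+1}=e(Z_j)$. Define
$$p_j=\mu_j\{y:e(y)>e(Z_j)\}.$$
Fix $\mathcal F_j$ and the entire true path. The expectation of $p_j$ is then the probability that the first of two independent draws from $\mu_j$ has a strictly larger value of $e$ than the second. By symmetry this is at most $1/2$. Consequently,
$$E\sum_{j<J}(1-p_j)\ge\tfrac12E[J].\tag{2}$$

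If $j+1<J$, then $t_{j+1}<\rho$, and so $Z\ge(q^{t_{j+1}},t_{j+1})$. Thus $\mu_{j+1}$ is supported on $\{y:e(y)>t_{j+1}\}$, a set of $\mu_j$-mass $p_j$. Its relative entropy satisfies
$$\mathrm{KL}(\mu_{j+1}\Vert\mu_j)\ge-\ln p_j\ge1-p_j.$$

The laws $\mu_j$ form a martingale. Writing $\mathrm{Ent}$ for entropy in nats, we have
$$E[\mathrm{KL}(\mu_{j+1}\Vert\mu_j)]=E[\mathrm{Ent}(\mu_j)]-E[\mathrm{Ent}(\mu_{j+1})].$$
These nonnegative terms sum to at most $\mathrm{Ent}(Z)$. The term $j=J-1$ in (2) contributes at most one. Hence $E[J]/2\le1+\mathrm{Ent}(Z)$. □

**THEOREM 2.** *In every DMP of Definition 1, every monotone region can be implemented with*
$$E[N]\le\min\{T,\ 3+5n\ln(nT)\}.$$
*For $T\ge2$, this is $O(\min\{T,n\log T\})$.*

PROOF. Lemmas 6 and 7 give $E[N]\le3+2n\ln n+(4n+2)\ln T$, and $4n+2\le5n$. There is at most one synchronization per step. For the last claim, use the bound $T$ when $T\le n$, and use $\ln(nT)\le2\ln T$ otherwise. □

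By averaging, some fixed seed satisfies the same bound, so a deterministic policy exists. The randomized policy needs only the marginal distributions of the profiles, one simulation per use of rule 3, and membership tests for $A$. It never enumerates joint states. Given a polynomial-time membership test, its work is polynomial in $n$, $T$ and the size of the profiles. For additive utility with diminishing returns, the test compares a sum of $n$ expected improvements with $K$.

## 4. COST-SENSITIVE MONITORING

A team that pays for synchronization may prefer an occasional mistake to exact stopping. We now bound $V(0)-V(C)$ for utilities of the form
$$U(q,t)=f(q)-c(t),\tag{3}$$
where $f:Q\to[0,1]$ is nondecreasing, $c$ is nondecreasing, and $c(0)=0$.

### 4.1 Complexity of Cost-Sensitive Monitoring

**LEMMA 8.** *For every $n\ge2$ there is a group game with $B\le n^2$ and $G=\Omega(n/\log n)$.*

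PROOF. For $n\le6$, use the four-slot contest. Otherwise take the largest $w$ with $w2^{w-2}+1\le n$, and put $G=2^{w-2}$. Maximality gives $n\le2(w+1)G$, so $G=\Omega(n/\log n)$.

Form $G$ disjoint groups of $w$ agents, each holding a fair coin. Group $G+1$ is one further agent whose coin always shows heads. Use $G+1$ blocks of $n$ slots, so that $B=(G+1)n\le n^2$. Group $j$ shows its coins in the first slot of block $j$. Set
$$h_i(b)=b+B\cdot\mathbf 1[i\text{ has shown heads by slot }b].$$

Let $j$ be the first all-heads group, and let $P$ be the set of agents showing heads in groups $1,\dots,j$. Put $b=jn+1-|P|$, which lies in block $j$. Let $\Gamma$ consist of the vectors $h(b)$ arising from all outcomes.

To see that $\Gamma$ is an antichain, suppose $h(b)\le h'(b')$ for two outcomes. Then $P\subseteq P'$. Since $P'$ contains all of group $j$, we have both $j\le j'$ and $j'\le j$. It follows that $b'\le b$. The coordinate of any member of group $j$ gives $b\le b'$. Thus $b=b'$ and $P=P'$, and the two vectors are equal. □

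**THEOREM 3.** *For every $n\ge2$ and $0<C\le n^{-4}$, some monotone DMP with utility (3) satisfies*
$$V(0)-V(C)=\Omega\!\left(\frac{nC\log(1/C)}{\log^2n}\right).$$

PROOF. Nest the game of Lemma 8 to depth $L=\lfloor\log(1/C)/(2\log B)\rfloor\ge1$, and let $T=B^L+1$. With $S$ as in Lemma 1, let $f(q)$ indicate that the vector of integer parts of $q$ lies in $S$. Let $c(t)=t/T$.

On every path, stopping at $\tau\le T-1$ is better by at least $1/T$ than stopping at any other step. The DMP is therefore monotone. A policy with $\Pr(\sigma\ne\tau)=\delta$ loses at least $\delta/T+C\,E[N]$ relative to $V(0)$.

If $\delta\le1/20$, Lemma 4 gives a loss of at least $CLG/10$. Otherwise the loss is at least $1/(20T)$. Since $LG\le B^L$ and $CB^{2L}\le1$, we have $CLG\le B^{-L}\le2/T$. In both cases the loss is at least $CLG/40$. Finally, $L=\Omega(\log(1/C)/\log n)$ and $G=\Omega(n/\log n)$. □

### 4.2 Solution Method: Checkpoints

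The team can remove the dependence on the horizon by running the policy of Section 3.2 on a coarser clock.

**THEOREM 4.** *For every monotone DMP with utility (3) and every $0<C\le1/2$,*
$$V(0)-V(C)=O(nC\log(1/C)).$$
*The implied constant is absolute.*

PROOF. We have $V(0)\le1$, and stopping immediately shows that $V(C)\ge0$. We may therefore assume $n<1/C$.

Let $\tau$ be a centrally optimal entrance time of a monotone region $A$. If $\tau=0$, there is no loss. Otherwise, comparison with immediate stopping gives $E[c(\tau)]\le1$.

Let $\bar t$ be the last step with $c(\bar t)\le1/C$. Partition steps $0,\dots,\bar t$ by the value of $\lfloor c(t)/C\rfloor$, and call the last step of each class a *checkpoint*. There are at most $C^{-2}+1$ checkpoints. Let $\tau'$ be the first checkpoint at or after $\tau$, or $\bar t$ if there is none.

If $\tau\le\bar t$, waiting until $\tau'$ does not decrease $f$ and adds less than $C$ to the cost of time. The event $\tau>\bar t$ has probability at most $C$ by Markov's inequality, and on it we lose at most one. Replacing $\tau$ by $\tau'$ thus costs at most $2C$ in expectation.

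If $\bar t=0$, no synchronization is needed. Otherwise, observe the chains only at step $0$ and at the positive checkpoints. They remain independent, nondecreasing and Markov. A path that enters $A$ stays in $A$, so $\tau'$ is the entrance time of a monotone region on this clock. Theorem 2 implements it with at most
$$3+5n\ln\big(n(C^{-2}+1)\big)=O(n\log(1/C))$$
expected synchronizations, each costing $C$. □

## 5. EXAMPLES

Two examples with two agents show why the assumptions are needed. In both, $T\ge4$.

First, we drop independence. Both qualities start at zero. At step $t$, with probability $1/T$ both agents gain $2^{-t}$. Otherwise one agent, chosen uniformly, gains $2^{-t}$. Consider the monotone rule that stops when $q_1+q_2\ge1$ or $t=T$. The sum reaches one at the first double gain.

At any step before $T$, given a past with no double gain, some agent must interrupt on seeing its own gain. Otherwise a double gain would pass unnoticed. The step therefore has a synchronization with probability at least $(1-1/T)/2$. Each such step is reached with probability at least $1/e$, so $E[N]=\Omega(T)$.

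Second, we keep independence but drop monotonicity of the rule. Let $q_i^0=0$ and $q_i^t=2t+\xi_i^t$, where the $\xi_i^t$ are independent bits with mean $p=T^{-1/2}$. Take $U=\min\{q_1,q_2\}-2t$, which has the form of the MaxFlow utility in [4]. The unique centrally optimal rule stops when both bits first equal one, or at $T$.

At each step before $T$, some agent must interrupt when its own bit is one. This forces a synchronization with probability at least $p(1-p)$. Again each step is reached with probability at least $1/e$, so $E[N]=\Omega(\sqrt T)$. Thus a utility that is nondecreasing in quality does not by itself permit logarithmic monitoring.

## 6. RELATED WORK

Dean and Boddy [7] introduced anytime algorithms in time-dependent planning. Hansen and Zilberstein [8] developed optimal monitors for one agent and gave conditions under which myopic stopping is optimal. The model studied here is due to Carlin and Zilberstein [4]. Their treatment of global monitoring builds on the value-of-information methods of Becker et al. [2]. These methods select synchronizations for a given instance, whereas we bound how many any instance requires. Niesen and Tchamkerten [12] study a different way of following a stopping time, from noisy observations.

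The closest bounds come from distributed stream monitoring. Cormode, Muthukrishnan and Yi [6] detect threshold crossings of sums and other frequency moments on worst-case streams. Huang, Yi and Zhang [9] give tight randomized bounds for approximate counting. For exact detection of a sum, the communication in these models grows with the logarithm of the threshold. They count messages or bits, while we count synchronizations that reveal the whole state.

Geometric monitoring [14] treats general functions through local constraints, and Keren et al. [10] fit such *safe zones* to the distributions at the nodes. The thresholds in our rule 3 define safe zones in this sense. To our knowledge, earlier work gives no logarithmic bound for arbitrary monotone rules that is independent of the range of the local values, and no matching lower bound for independent streams.

The proof of Lemma 7 combines two known ideas. Its symmetric elimination step resembles the analysis by Angluin and Dohrn [1] of learning from random counterexamples. Its entropy accounting follows the analysis of Thompson sampling by Russo and Van Roy [13]. The groups in Lemma 8 are the tribes of Ben-Or and Linial [3], with a timing rule added so that the game can be nested.

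## 7. CONCLUSIONS AND FUTURE WORK

Independent agents with nondecreasing quality and free local monitoring can follow any monotone centralized rule exactly. In the worst case they need $\Theta(\min\{T,n\log T\})$ synchronizations in expectation, and simulating one future at a time attains this bound. For monotone DMPs with utility (3), the worst-case loss from a price $C$ is $\Theta(C\log(1/C))$ for each fixed team size as $C\to0$.

Several questions remain. Theorems 3 and 4 differ by a factor of $\log^2n$, which we have not removed. Our hard instances use many quality levels, and better bounds may hold when there are few. Finally, we have not determined the right rates for utilities such as the minimum, or for teams that also pay for local monitoring.
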